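# Black-box minimization of the largest eigenvalue in Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing minimizes the largest eigenvalue of an affine function on a Euclidean Jordan algebra in $\mathcal O(1/\epsilon)$ iterations, each of which uses the whole spectrum. We ask what can be achieved when an oracle returns only the value of the objective and one subgradient. Assume that, throughout the initial sublevel set, the eigenvalues within $\gamma$ of the largest one determine a Peirce space of dimension at most $d$. Let $M$ be the norm of the linear part and $R$ the radius of the feasible set. We give a deterministic method that needs, up to logarithmic factors,

$$\min\left\{\frac{M^2R^2}{\epsilon^2},\ d+MR\sqrt{\frac{d}{\gamma\epsilon}}\right\}$$

oracle calls, whatever the size of the algebra and the number of variables. When $\epsilon\le\gamma$ and there are sufficiently many variables, no deterministic method does better, apart from these factors. As an application, we determine to the same precision the deterministic complexity of minimizing the largest of $p$ Euclidean norms, with no spectral assumption. Only oracle calls are counted.

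## 1 Introduction

Euclidean Jordan algebras allow linear, second-order and semidefinite problems to be treated by a single argument. Baes [Bae06] used them to generalize the smoothing technique of Nesterov [Nes05]. His scheme minimizes $\lambda_1(Ax-b)$ over a Euclidean ball of radius $R$ in $\mathcal O(\|A\|R\sqrt{\ln r}/\epsilon)$ iterations, where $r$ is the rank of the algebra. It needs access to $A$ and to the whole spectrum of $Ax-b$. A method that sees only values and subgradients needs of the order of $1/\epsilon^2$ of them in the worst case [NY83].

In the classical worst-case instance, however, about $1/\epsilon^2$ eigenvalues compete for the first place. What does it cost not to see the algebra when only a few of them compete? We show that the answer is governed by the dimension $d$ of the Peirce space of the eigenvalues lying within $\gamma$ of $\lambda_1$. If $d$ bounds this dimension on the initial sublevel set, then

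$$d+\|A\|R\sqrt{d/(\gamma\epsilon)}$$

calls suffice, up to logarithmic factors. For $\gamma=\epsilon$, the second term is essentially the smoothing rate multiplied by $\sqrt d$. For fixed $d$ and $\gamma$, it grows only like $1/\sqrt\epsilon$. The same method minimizes the sum of an $L$-smooth convex function and an arbitrary Lipschitz convex function of $d$ unknown linear forms in about $d+R\sqrt{L/\epsilon}$ calls. Thus the costs of cutting planes and of acceleration add up.

The cluster of leading eigenvalues has been used in algorithms since [CDW75], notably in [Ous00] and in spectral bundle methods [HR00, DG23]. These methods work with eigenvectors and with the operator $A$. The idea that non-smoothness is confined to a subspace comes from [LOS00, Lew02].

In the black-box model, the closest results known to us are the following.

- Davis and Jiang [DJ22] obtain local nearly linear convergence under quadratic growth and a smooth substructure. Zhang and Sra [ZS25] treat finitely many unknown smooth pieces under quadratic growth. We assume neither growth nor finitely many pieces.
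- Gladin [Gla26] adapts cutting planes to an unknown *fixed* subspace of subgradients. Our subspace moves with the point.
- For a smooth function plus a non-smooth one, the bound of [Lan12] contains a term in $1/\epsilon^2$; see [DG24] for refinements. Nesting an accelerated method inside a cutting-plane method, as in [GAG21], multiplies the two costs.

To our knowledge, neither the additive bound nor the sharp dependence on $d$ and $\gamma$ was known.

Several ingredients are borrowed. A cutting-plane center is combined with a line search in [BL16], and Gaussian-weighted centroids appear in [BKL+20]. Averaging with an old iterate goes back to Halpern [Hal67]. Dyadic decompositions of a trajectory are used in [KOS26] for matrix games, with the stronger oracle of matrix–vector products. Our new step is to average with old iterates at all dyadic time scales at once. This forces the matrix of the observed subgradients to be close to a matrix of small rank.

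Section 2 describes the method, and Section 3 proves the estimate we need on Jordan algebras. Section 4 contains the main inequality and the complexity bounds. Section 5 gives the lower bound. Section 6 treats problems with Euclidean norms.

## 2 Cutting planes in non-smooth convex optimization

Let $X\subseteq\mathbb R^n$ be a nonempty compact convex set contained in the Euclidean ball of radius $R$ about the origin. Let $f:\mathbb R^n\to\mathbb R$ be convex, and assume that its subgradients at points of $X$ have norm at most $M$. At a point of $X$, the oracle returns the value of $f$ and an arbitrary subgradient. We denote by $x^*$ a minimizer of $f$ over $X$, and we look for $x\in X$ with $f(x)\le f^*+\epsilon$, where $f^*:=f(x^*)$.

Throughout the text, $\kappa:=MR/\epsilon\ge16$. The notation $\tilde{\mathcal O}$ hides a factor $C\ln^2\kappa\,\ln\ln\kappa$, where $C$ is an absolute constant.

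A *linearization* of $f$ is an affine function $h=f(x)+\langle g,\cdot-x\rangle$ with $x\in X$ and $g\in\partial f(x)$. A *cut* is a convex combination of linearizations. Every cut lies below $f$. Every cut of a sum of finite convex functions is a sum of cuts of the terms.

**Definition 2.1** *Let $d\ge1$ and $L\ge0$. The function $f$ is* $(d,L)$-smooth at $w$ *if there is a linear subspace $T(w)$ of dimension at most $d$ such that every linearization $h$ satisfies*

$$\operatorname{dist}(\nabla h,T(w))^2\le 2L\,\big(f(w)-h(w)\big). \tag{1}$$

The left-hand side of (1) is convex in $h$, so (1) extends to all cuts.

**Example 2.1** A convex function $q$ with an $L$-Lipschitz gradient on $\mathbb R^n$ satisfies

$$\|\nabla q(x)-\nabla q(w)\|^2\le2L\big(q(w)-q(x)-\langle\nabla q(x),w-x\rangle\big)$$

(see [Nes03], Theorem 2.1.5). It is therefore $(1,L)$-smooth everywhere. The maximum of $d$ such functions is $(d,L)$-smooth, with $T(w)$ spanned by their gradients at $w$. A finite convex function of $d$ linear forms is $(d,0)$-smooth. ■

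The method uses two tools. The first is a line search.

**Lemma 2.1** *Let $\bar x,z\in X$, let $\ell\ge1$ be an integer, and put $\delta:=4MR\,2^{-\ell}$. With at most $\ell+2$ oracle calls, one can find $x\in[\bar x,z]$ and a cut $h$ such that*

$$f(x)\le f(\bar x),\qquad h(\bar x)\ge f(x)-\delta,\qquad h(z)\ge f(x)-\delta. \tag{2}$$

**Proof**
Call $\langle g,z-\bar x\rangle$ the *slope* at a point where the oracle returns $g$. If the slope at $\bar x$ is nonnegative, take $x=\bar x$ and its linearization. Otherwise, if the slope at $z$ is nonpositive, take $x=z$ and its linearization. In both cases (2) holds.

In the remaining case, $\ell$ bisections give two points $x^-,x^+$ of the segment, at distance at most $2R\,2^{-\ell}$, with a nonpositive slope at $x^-$ and a positive slope at $x^+$. Take $x=x^-$. The sign of its slope gives $f(x)\le f(\bar x)$. Both linearizations are at least $f(x)-\delta$ at $x$. Take for $h$ their convex combination that is constant on the segment. ■

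The second tool is a center. Fix an integer $N$, and let $\mu$ be the centered Gaussian measure on $\mathbb R^n$ with covariance $\omega^2I$, where $\omega^2:=2R^2/N$. For a closed convex set $K$ whose interior meets $X$, put

$$\varphi_K(\theta):=\min_{x\in X}\langle\theta,x\rangle-\ln\int_K\exp\langle\theta,x\rangle\,d\mu(x),\qquad \Phi(K):=\max_{\theta\in\mathbb R^n}\varphi_K(\theta).$$

The function $\varphi_K$ is strictly concave. It tends to $-\infty$ at infinity, because $K$ contains a ball centered in $X$. Let $\theta_K$ be its maximizer.

The *center* of $K$ is the mean of the probability measure $\mu_K$ proportional to $\mathbf 1_K(x)\exp\langle\theta_K,x\rangle\,d\mu(x)$. By the optimality condition, this mean is a supergradient of $\theta\mapsto\min_{x\in X}\langle\theta,x\rangle$. Hence the center belongs to $X$.

From now on, $N=2^s$ with $s\ge1$. For $1\le t\le N$ and $0\le k\le s$, we let

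$$a_k(t):=2^k\left\lfloor\frac{t-1}{2^k}\right\rfloor,$$

so that $a_0(t)=t-1$ and $a_s(t)=0$. We define the weights

$$\beta_k:=\frac{2^{-k}}{2s}\quad(1\le k\le s),\qquad \beta_0:=1-\sum_{k=1}^s\beta_k\ge\frac1{2s}.$$

The line search uses $\ell:=\lceil\log_2(8N\kappa)\rceil$, which ensures that $N\delta\le\epsilon/2$.

**Algorithm 2.1 (One stage)** *Given $x_0\in X$, set $K_1:=\mathbb R^n$. For $t=1,\dots,N$, as long as the interior of $K_t$ meets $X$:*

1. *Let $z_t$ be the center of $K_t$.*
2. *Let $\bar x_t:=\sum_{k=0}^s\beta_k\,x_{a_k(t)}$.*
3. *Apply Lemma 2.1 to $\bar x_t$ and $z_t$, obtaining $x_t$ and $h_t$. Put $g_t:=\nabla h_t$.*
4. *Let $K_{t+1}:=\{x\in K_t:\langle g_t,x-z_t\rangle\le0\}$.*

*Return a point of smallest value among $x_0,x_1,\dots$* ■

All the queries belong to $X$. By (2), convexity and induction, $f(x_t)\le f(x_0)$ for every $t$. We write $G$ for the $n\times N$ matrix with columns $g_1,\dots,g_N$.

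We need two classical inequalities.

- *Grünbaum's inequality* [LV07]: for a log-concave probability density, every half-space containing the mean has probability at least $\exp(-1)$.
- *Šidák's inequality* [Sid67]: for a centered Gaussian measure, an intersection of symmetric slabs has measure at least the product of the measures of the slabs.

**Lemma 2.2** *Suppose that all $N$ iterations are performed and that $\langle g_t,z_t-x^*\rangle\ge\eta>0$ for every $t$. Then*

$$\ln\det\left(I+\frac{4R^2}{N\eta^2}GG^T\right)\ge\frac N8.$$

**Proof**
Grünbaum's inequality gives $\mu_{K_t}(K_{t+1})\le1-\exp(-1)$. Therefore

$$\Phi(K_{t+1})\ge\varphi_{K_{t+1}}(\theta_{K_t})\ge\Phi(K_t)+0.45.$$

Since $\Phi(K_1)\ge\varphi_{K_1}(0)=0$, we get $\Phi(K_{N+1})\ge0.45N$.

The symmetric set $S:=\{w:|\langle g_t,w\rangle|\le\eta\text{ for all }t\}$ satisfies $x^*+S\subseteq K_{N+1}$. For every $\theta$, a change of variables and the symmetry of $S$ yield

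$$\begin{aligned}\int_{x^*+S}\exp\langle\theta,x\rangle\,d\mu(x)&=\exp\Big(\langle\theta,x^*\rangle-\frac{\|x^*\|^2}{2\omega^2}\Big)\int_S\exp\Big\langle\theta-\frac{x^*}{\omega^2},w\Big\rangle\,d\mu(w)\\&\ge\exp\big(\langle\theta,x^*\rangle-N/4\big)\,\mu(S).\end{aligned}$$

Hence $\Phi(K_{N+1})\le N/4-\ln\mu(S)$, and consequently $-\ln\mu(S)\ge N/5$.

Let $H$ be the matrix in the statement, and let $\nu$ be the centered Gaussian measure with covariance $\omega^2H^{-1}$. Comparing densities gives $\mu(S)\ge(\det H)^{-1/2}\nu(S)$. Under $\nu$, the variance of $\langle g_t,w\rangle/\eta$ is

$$v_t=\frac{\omega^2}{\eta^2}\,g_t^TH^{-1}g_t.$$

As $H=I+2(\omega^2/\eta^2)GG^T$, we have $v_t\le1/2$ and

$$2\sum_tv_t=\operatorname{tr}(I-H^{-1})\le\ln\det H.$$

The inequalities of Šidák and Chebyshev now give

$$\nu(S)\ge\prod_t(1-v_t)\ge\exp\Big(-2\sum_tv_t\Big)\ge(\det H)^{-1}.$$

Thus $\frac32\ln\det H\ge N/5$, which implies the claim. ■

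## 3 Euclidean Jordan algebras

The standard facts recalled here can be found in Chapters II–IV of [FK94] and in Section 3 of [Bae06].

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with unit $e$ and scalar product $\langle u,v\rangle=\operatorname{tr}(uv)$. Every element has a spectral decomposition $u=\sum_i\lambda_i(u)c_i$, where $\{c_i\}$ is a Jordan frame and $\lambda_1(u)\ge\dots\ge\lambda_r(u)$. We put $\|u\|_\infty:=\max_i|\lambda_i(u)|$.

The cone of squares $\mathcal K_{\mathcal J}$ is self-dual. In particular, $|\langle y,u\rangle|\le\operatorname{tr}(y)\|u\|_\infty$ for $y\in\mathcal K_{\mathcal J}$. With $\mathcal Y:=\{y\in\mathcal K_{\mathcal J}:\operatorname{tr}(y)=1\}$, we have

$$\lambda_1(u)=\max_{y\in\mathcal Y}\langle y,u\rangle.$$

An idempotent $c$ gives the Peirce decomposition

$$\mathcal J=\mathcal J_1(c)\oplus\mathcal J_{1/2}(c)\oplus\mathcal J_0(c)$$

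into the eigenspaces of the multiplication by $c$. The quadratic operators $Q_c$ and $Q_{e-c}$ are the orthogonal projectors onto $\mathcal J_1(c)$ and $\mathcal J_0(c)$. They preserve $\mathcal K_{\mathcal J}$, and $\operatorname{tr}(Q_cy)=\langle c,y\rangle$.

**Definition 3.1** *For $u\in\mathcal J$ and $\gamma>0$, let $c_\gamma(u)$ be the sum of the $c_i$ for which $\lambda_i(u)>\lambda_1(u)-\gamma$. The* leading Peirce dimension *of $u$ is*

$$d_\gamma(u):=\dim\mathcal J_1(c_\gamma(u)).$$

**Example 3.1** Suppose that exactly $k$ eigenvalues exceed $\lambda_1(u)-\gamma$. Then $d_\gamma(u)=k$ in $\mathbb R^r$, and $d_\gamma(u)=k(k+1)/2$ for real symmetric matrices.

In the spin algebra $\mathcal S_m=\mathbb R\times\mathbb R^m$, the eigenvalues of $(u_0,u)$ are $u_0\pm\|u\|$. The leading Peirce dimension is $1$ when $k=1$, however large $m$ is, and it is $m+1$ when $k=2$. In a product of algebras, the Peirce space of an idempotent is the product of the Peirce spaces of its components. ■

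For a linear map $A:\mathbb R^n\to\mathcal J$, we write $\|A\|:=\max_{\|x\|\le1}\|Ax\|_\infty$. The proof of the next statement is a Jordan-algebraic form of the gentle measurement lemma [Win99].

**Proposition 3.1** *For every $w\in\mathbb R^n$ and $\gamma>0$, the function $f(x):=\lambda_1(Ax-b)$ is $(d,L)$-smooth at $w$ with*

$$d=d_\gamma(Aw-b),\qquad L=\frac{9\|A\|^2}{2\gamma}.$$

*Its subgradients have norm at most $\|A\|$.*

**Proof**
Every linearization of $f$ has the form $h(x)=\langle y,Ax-b\rangle$ with $y\in\mathcal Y$. Its gradient $A^*y$ has norm at most $\|A\|$.

Put $u:=Aw-b$, $c:=c_\gamma(u)$, $c':=e-c$ and $\tau:=\langle y,c'\rangle\in[0,1]$. Then

$$f(w)-h(w)=\sum_i\big(\lambda_1(u)-\lambda_i(u)\big)\langle y,c_i\rangle\ge\gamma\tau. \tag{3}$$

Let $\|v\|_\infty\le1$. Checking on each Peirce space, we find

$$v-Q_cv=2c'v-Q_{c'}v.$$

The symmetric bilinear form $(v_1,v_2)\mapsto\langle y,v_1v_2\rangle$ is positive semidefinite, so

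$$|\langle y,c'v\rangle|\le\langle y,c'\rangle^{1/2}\langle y,v^2\rangle^{1/2}\le\sqrt\tau.$$

Moreover, $|\langle y,Q_{c'}v\rangle|=|\langle Q_{c'}y,v\rangle|\le\tau\le\sqrt\tau$. It follows that $|\langle y-Q_cy,v\rangle|\le3\sqrt\tau$, whence

$$\|A^*y-A^*Q_cy\|^2\le9\|A\|^2\tau.$$

Together with (3), this proves (1) for $T(w):=A^*\mathcal J_1(c)$. ■

## 4 An upper bound on the nuclear norm of the subgradients

In this section, $f=f_1+\dots+f_p$ is a sum of finite convex functions, and the oracle sees only the sum. The subgradients of $f_j$ on $X$ have norm at most $M_j$. Given integers $d_j\ge1$ and numbers $L_j\ge0$, we put

$$D:=\sum_jd_j,\qquad W:=\sum_j\sqrt{d_j}\,M_j,\qquad \Lambda:=\sum_jd_jL_j.$$

We denote by $\|\cdot\|_1$ the sum of the singular values of a matrix. It is at most the square root of the rank times the Frobenius norm.

Consider a stage in which all $N$ iterations are performed, and let $\Delta:=f(x_0)-f^*$. Our main inequality says that if each $f_j$ is $(d_j,L_j)$-smooth at the iterates, then some matrix $G_0$ of rank at most $D$ satisfies

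$$\|G-G_0\|_1\le4(s+1)\sqrt{N\Lambda(\Delta+N\delta)}. \tag{4}$$

We first show that each cut is, on average, nearly exact at the old iterates used in Step 2.

**Lemma 4.1** *Let $\Gamma_t:=\sum_{k=0}^s\beta_k\,(f-h_t)(x_{a_k(t)})$. Then*

$$\sum_{t=1}^N\Gamma_t\le2(\Delta+N\delta).$$

**Proof**
The numbers $\Gamma_t$ are nonnegative. Since $h_t$ is affine and $h_t(\bar x_t)\ge f(x_t)-\delta$, we have

$$f(x_t)\le\sum_{k=0}^s\beta_kf(x_{a_k(t)})-\Gamma_t+\delta. \tag{5}$$

Consider the Markov chain that starts at $N$, moves from $t$ to $a_k(t)$ with probability $\beta_k$, and stops at $0$. It is strictly decreasing. If $\pi_i$ denotes the probability that it visits $i$, iterating (5) gives

$$f(x_N)\le f(x_0)-\sum_{i=1}^N\pi_i\Gamma_i+N\delta.$$

The chain misses $i$ only if it jumps from some $t>i$ to $a_k(t)<i$. This requires $k\ge1$ and $t<i+2^k$, which leaves fewer than $2^k$ values of $t$ for each $k$. Each value is visited at most once, so

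$$1-\pi_i\le\sum_{k=1}^s2^k\beta_k=\frac12.$$

It remains to use $f(x_N)\ge f^*$. ■

**Proposition 4.1** *Suppose that each $f_j$ is $(d_j,L_j)$-smooth at $x_0,\dots,x_{N-1}$. Then (4) holds for a matrix $G_0$ with $\operatorname{rank}G_0\le D$ and $\|G_0\|_1\le W\sqrt N$.*

**Proof**
Write $h_t=\sum_jh_{jt}$, where $h_{jt}$ is a cut of $f_j$ with gradient $g_{jt}$. Fix $j$, and let $T_j(\cdot)$ be the subspaces of Definition 2.1. Put

$$\mathcal E_j:=\sum_{t,k}\beta_k\,(f_j-h_{jt})(x_{a_k(t)}),\qquad F_k^2:=\sum_{t=1}^N\operatorname{dist}\big(g_{jt},T_j(x_{a_k(t)})\big)^2.$$

Since $2^{-k}\le2s\beta_k$, inequality (1) gives

$$\sum_{k=0}^s2^{-k}F_k^2\le4sL_j\mathcal E_j. \tag{6}$$

Let $P_{k,t}$ be the orthogonal projector onto $\sum_{i=k}^sT_j(x_{a_i(t)})$. It depends on $t$ only through $a_k(t)$, because $a_k(t)$ determines $a_i(t)$ for $i\ge k$. We decompose

$$g_{jt}=P_{s,t}\,g_{jt}+\sum_{k=0}^{s-1}(P_{k,t}-P_{k+1,t})\,g_{jt}+(I-P_{0,t})\,g_{jt}.$$

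As $t$ runs from $1$ to $N$, each term forms a matrix with $N$ columns.

The columns of the first matrix lie in $T_j(x_0)$. Its rank is at most $d_j$, and its nuclear norm is at most $\sqrt{d_jN}\,M_j$. We define $G_0$ as the sum of these matrices over $j$. It has the two announced properties.

For $k<s$, the projector $P_{k,t}-P_{k+1,t}$ has rank at most $d_j$ and takes at most $N2^{-k}$ values. The corresponding matrix therefore has rank at most $d_jN2^{-k}$. Its Frobenius norm is at most $F_{k+1}$, because

$$\|(P_{k,t}-P_{k+1,t})g_{jt}\|\le\|(I-P_{k+1,t})g_{jt}\|\le\operatorname{dist}\big(g_{jt},T_j(x_{a_{k+1}(t)})\big).$$

The last matrix has rank at most $N$ and Frobenius norm at most $F_0$.

The contribution of $f_j$ to $G-G_0$ thus has nuclear norm at most

$$\sqrt{2d_jN}\sum_{k=0}^s2^{-k/2}F_k\le\sqrt{8s(s+1)N\,d_jL_j\,\mathcal E_j},$$

by the Cauchy–Schwarz inequality and (6). Lemma 4.1 gives $\sum_j\mathcal E_j\le2(\Delta+N\delta)$. Summing over $j$ and applying the Cauchy–Schwarz inequality once more, we obtain (4). ■

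We can now compare this upper bound with the lower bound of Lemma 2.2. For a starting point $x^\circ\in X$, let

$$X_\epsilon:=\{x\in X:f^*+\epsilon<f(x)\le f(x^\circ)\}.$$

**Theorem 4.1** *Suppose that each $f_j$ is $(d_j,L_j)$-smooth at every point of $X_\epsilon$. Put*

$$B:=\min\{D\ln(1+16\kappa^2),\ 4RW/\epsilon\}.$$

*Let $N=2^s\ge2$ satisfy either $N>128\kappa^2$ or*

$$N\ge\max\Big\{16B,\ 640(s+1)R\sqrt{\Lambda/\epsilon}\Big\}. \tag{7}$$

*Run $\lceil\log_2\log_2(8\kappa)\rceil$ stages of Algorithm 2.1, the first from $x^\circ$ and each later one from the output of its predecessor. Then the final point has value at most $f^*+\epsilon$. For the smallest admissible $N$, the number of oracle calls is*

$$\tilde{\mathcal O}\left(\min\left\{\kappa^2,\ 1+\min\Big\{D,\frac{RW}{\epsilon}\Big\}+R\sqrt{\frac\Lambda\epsilon}\right\}\right).$$

**Proof**
Suppose that the final value exceeds $f^*+\epsilon$. Then all the iterates of all the stages belong to $X_\epsilon$.

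Consider one stage, with initial gap $\Delta$ and final gap $\Delta'$, so that $\Delta\ge\Delta'>\epsilon\ge2N\delta$. By (2),

$$\langle g_t,z_t-x^*\rangle=h_t(z_t)-h_t(x^*)\ge f(x_t)-\delta-f^*\ge\Delta'/2.$$

In particular, $x^*$ remains interior to every $K_t$, and all $N$ iterations are performed. Let $\sigma_1(G)\ge\sigma_2(G)\ge\cdots$ be the singular values of $G$, and put $\alpha:=4R/(\sqrt N\Delta')$. Lemma 2.2 with $\eta=\Delta'/2$ gives

$$\frac N8\le\sum_i\ln\big(1+\alpha^2\sigma_i(G)^2\big). \tag{8}$$

Since $\sum_i\alpha^2\sigma_i(G)^2\le\alpha^2NM^2\le16\kappa^2$, this is impossible when $N>128\kappa^2$.

Assume now (7). We bound the right-hand side of (8) in two ways, using $\ln(1+\xi^2)\le\xi$ for $\xi\ge0$. First, it is at most

$$\alpha\|G\|_1\le4RW/\epsilon+\alpha\|G-G_0\|_1.$$

Second, Weyl's inequality gives $\sigma_{i+D}(G)\le\sigma_i(G-G_0)$, so it is at most

$$D\ln(1+16\kappa^2)+\alpha\|G-G_0\|_1.$$

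With (4) and $N\delta\le\Delta/2$, we obtain

$$\frac N8\le B+\frac{20(s+1)R\sqrt{\Lambda\Delta}}{\Delta'}.$$

By (7), this implies $\Delta'\le\frac12\sqrt{\epsilon\Delta}$, that is,

$$4\Delta'/\epsilon\le\sqrt{4\Delta/\epsilon}.$$

Before the first stage, $4\Delta/\epsilon\le8\kappa$. After the last one, we therefore have $4\Delta'/\epsilon\le2$, a contradiction.

Finally, the smallest admissible $N$ is at most $256\kappa^2$. Hence $s$ and $\ell$ are $\mathcal O(\ln\kappa)$, and each stage makes at most $N(\ell+2)$ calls. ■

The decomposition of $f$ and the subspaces $T_j(w)$ occur only in the analysis. The method uses the numbers $d_j$, $L_j$ and $M_j$ only through the choice of $N$.

**Corollary 4.1** *Let $f(x)=\lambda_1(Ax-b)$ with $\|A\|\le M$. If $d_\gamma(Ax-b)\le d$ for every $x\in X_\epsilon$, then an $\epsilon$-solution is found in*

$$\tilde{\mathcal O}\left(\min\left\{\kappa^2,\ d+MR\sqrt{\frac d{\gamma\epsilon}}\right\}\right)$$

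*oracle calls.*

**Proof**
Apply Theorem 4.1 with $p=1$ and Proposition 3.1. ■

For real symmetric matrices with at most $k$ eigenvalues in the leading cluster, this gives $\tilde{\mathcal O}(k^2+kMR/\sqrt{\gamma\epsilon})$ calls, whatever their size. The hypothesis may also be available only where $f\le f^*+\Delta_0$. In that case, the subgradient method supplies a suitable $x^\circ$ in $\mathcal O(1+M^2R^2/\Delta_0^2)$ further calls.

**Corollary 4.2** *Let $q$ be convex with an $L$-Lipschitz gradient on $\mathbb R^n$, and let $\psi$ be a finite convex function of $d$ linear forms. Then $f=q+\psi$ is minimized to accuracy $\epsilon$ in*

$$\tilde{\mathcal O}\big(d+R\sqrt{L/\epsilon}\big)$$

*calls to the oracle of $f$. This applies to $\psi(x)=\lambda_1(Ax-b)$ with $d=\dim\mathcal J$.*

**Proof**
By Example 2.1, we can take $(d_1,L_1)=(1,L)$ and $(d_2,L_2)=(d,0)$. Then $D=d+1$ and $\Lambda=L$. ■

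## 5 A lower bound

We show that Corollary 4.1 is sharp. The proof applies the classical resisting oracle [NY83, Nes03] to several chains of variables at once.

**Theorem 5.1** *Let $d\ge1$ be an integer, let $0<\epsilon\le\gamma$, and let $X$ be the ball of radius $R$ in $\mathbb R^n$, with $n$ sufficiently large in terms of $d$ and $\kappa$. Consider the functions $\lambda_1(Ax-b)$, on arbitrary Euclidean Jordan algebras, for which $\|A\|\le M$ and $d_\gamma(Ax-b)\le d$ for all $x$. A deterministic method that finds an $\epsilon$-solution for all of them makes, in the worst case, at least*

$$\frac1{14}\min\left\{\kappa^2,\ d+MR\sqrt{\frac d{\gamma\epsilon}}\right\}$$

*oracle calls.*

**Proof**
*The resisting oracle.* Let $F$ be a convex function of $\nu$ variables, arranged in ordered chains. Call a set of variables *initial* if it is a union of initial segments of the chains. Suppose that, at every point supported on an initial set, some subgradient of $F$ is supported on an initial superset with at most one more element.

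We claim that, for $n\ge2\nu$ and any deterministic method making fewer than $\nu$ calls, there is an $n\times\nu$ matrix $U$ with orthonormal columns and the following property. When the method is run on $x\mapsto F(U^Tx)$, its output $\hat x$ is such that the last variable of some chain vanishes in $U^T\hat x$.

To see this, maintain an initial set of variables whose columns have been fixed, starting with the empty set. Answer each query as if all other variables were zero. If the answer involves a new variable, fix its column as a unit vector orthogonal to the columns already fixed and to all the queries so far. At the end, choose the remaining columns in the same way, orthogonal also to $\hat x$. Each choice is subject to fewer than $2\nu$ linear conditions. All answers are then correct. At least one chain was still incomplete at the end, which proves the claim.

*First instance.* Let $\nu:=\min\{d,\lceil\kappa^2\rceil-1\}$, take chains of length one, and put

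$$F(\xi):=M\max_{i\le\nu}\big(R/\sqrt\nu-\xi_i\big).$$

This is a largest eigenvalue in $\mathbb R^\nu$, and it satisfies the hypotheses. Its minimum on the ball is at most $0$. If one variable vanishes, its value is at least $MR/\sqrt\nu>\epsilon$. Hence at least $\nu\ge\frac12\min\{d,\kappa^2\}$ calls are needed.

Put $Z:=MR/\sqrt{d\gamma\epsilon}$. The bound to be proved is $\frac1{14}\min\{\kappa^2,d+dZ\}$, so the first instance settles the case $Z\le6$.

*Second instance.* Let $Z>6$. Put $k:=\lfloor Z/3\rfloor\ge Z/6$ and $\zeta:=R/\sqrt{dk}$. We take $d$ chains $\xi^1,\dots,\xi^d\in\mathbb R^k$ and define

$$v(\xi):=\frac M2\,(\xi_1-\zeta,\ \xi_2-\xi_1,\ \dots,\ \xi_k-\xi_{k-1}),\qquad F:=\max_{i\le d}\sqrt{\|v(\xi^i)\|^2+\gamma^2/4}.$$

The gradient of an active term involves at most one new variable, so the claim applies with $\nu=dk$.

The function $F$ is the largest eigenvalue of the element of $(\mathcal S_{k+1})^d$ with components $(0,v(\xi^i),\gamma/2)$. The linear part of this map has norm at most $M$. The smaller eigenvalue of each component is at most $-\gamma/2\le F-\gamma$. The leading Peirce dimension is therefore at most $d$.

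The minimum $\gamma/2$ is attained when all variables equal $\zeta$, at a point of norm $R$. If the last variable of chain $i$ vanishes, the entries of $v(\xi^i)$ sum to $-M\zeta/2$. Then

$$\|v(\xi^i)\|^2\ge\frac{M^2\zeta^2}{4k}=\frac{M^2R^2}{4dk^2}\ge\frac94\gamma\epsilon>\gamma\epsilon+\epsilon^2,$$

and $F>\gamma/2+\epsilon$. Hence at least $dk\ge dZ/6\ge(d+dZ)/7$ calls are needed. ■

## 6 Problems with Euclidean norms

We now take the data of the sum-of-norms problem in [Bae06]: nonzero matrices $A_1,\dots,A_p$ of size $m\times n$ and vectors $b_1,\dots,b_p\in\mathbb R^m$. For the largest of the norms, the spectral hypothesis holds automatically.

**Corollary 6.1** *Let $\|A_j\|\le M$ for every $j$, and let*

$$f(x)=\max_{j\le p}\big(\|A_jx-b_j\|+t_j\big),\qquad t_j\in\mathbb R.$$

*Then $f$ is minimized to accuracy $\epsilon$ in $\tilde{\mathcal O}(\kappa\min\{\sqrt p,\kappa\})$ oracle calls, for all $m$ and $n$. If $X$ is the ball of radius $R$ and $m,n$ are sufficiently large, every deterministic method needs $\Omega(\kappa\min\{\sqrt p,\kappa\})$ calls in the worst case.*

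**Proof**
The function $f$ is the largest eigenvalue of the element of $(\mathcal S_m)^p$ with components $(t_j,A_jx-b_j)$. On $X_\epsilon$, the smaller eigenvalue of each component is at most $t_j\le f^*<f(x)-\epsilon$. Corollary 4.1 thus applies with $\gamma=\epsilon$ and $d=p$. This gives the upper bound, since $p\le\kappa\sqrt p$ when $p\le\kappa^2$.

For the lower bound, use the second instance of Theorem 5.1 with $\gamma=\epsilon$ and $d=\min\{p,\lfloor\kappa^2/49\rfloor\}$, repeating terms if necessary. Here $Z=\kappa/\sqrt d\ge7$, so at least $\kappa\sqrt d/6$ calls are needed. ■

For sums, put $M:=\sum_j\|A_j\|$. With full access to the data, the scheme of [Bae06] minimizes $\sum_j\|A_jx-b_j\|$ over the ball in $\mathcal O(MR/\epsilon)$ iterations. We obtain two black-box statements, each under an additional assumption.

**Corollary 6.2** *Let $\rho>0$.*

1. *Let $f(x)=\sum_j\|A_jx-b_j\|$. Suppose that at each $x\in X_\epsilon$, at most $k$ indices satisfy $\|A_jx-b_j\|<\rho\|A_j\|$. These indices may depend on $x$. With $d:=1+km$, an $\epsilon$-solution is found in*
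$$\tilde{\mathcal O}\big(d+R\sqrt{dM/(\rho\epsilon)}\big)$$
*oracle calls.*

2. *Let $f(x)=\sum_j\max\{\|A_jx-b_j\|-\rho_j,\,0\}$ with $\rho_j\ge\rho\|A_j\|$. For all $p$, $m$ and $n$, an $\epsilon$-solution is found in*
$$\tilde{\mathcal O}\big(\kappa+R\sqrt{M/(\rho\epsilon)}\big)$$
*oracle calls. This is $\tilde{\mathcal O}(MR/\epsilon)$ as soon as $\rho\ge\epsilon/M$.*

**Proof**
For the first statement, fix $w\in X_\epsilon$ and put $r_j:=A_jw-b_j$. Let $J$ be the set of indices with $\|r_j\|\ge\rho\|A_j\|$, and put $\hat r_j:=r_j/\|r_j\|$ for $j\in J$. Let $T(w)$ be spanned by the vector $\sum_{j\in J}A_j^T\hat r_j$ and by the ranges of the $A_j^T$ with $j\notin J$. Its dimension is at most $d$.

Every linearization has the form $h(x)=\sum_j\langle u_j,A_jx-b_j\rangle$ with $\|u_j\|\le1$. Therefore

$$f(w)-h(w)\ge\sum_{j\in J}\|r_j\|\big(1-\langle u_j,\hat r_j\rangle\big)\ge\frac\rho2\sum_{j\in J}\|A_j\|\,\|u_j-\hat r_j\|^2.$$

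By the Cauchy–Schwarz inequality,

$$\operatorname{dist}(\nabla h,T(w))^2\le\Big(\sum_{j\in J}\|A_j\|\,\|u_j-\hat r_j\|\Big)^2\le\frac{2M}\rho\big(f(w)-h(w)\big).$$

Thus $f$ is $(d,M/\rho)$-smooth at $w$, and we apply Theorem 4.1 to $f$ regarded as a single term.

For the second statement, the $j$-th term is the largest eigenvalue of $\big((-\rho_j,A_jx-b_j),\,0\big)$ in $\mathcal S_m\times\mathbb R$. The smaller eigenvalue of the spin component is at most $-\rho_j$, whereas $\lambda_1\ge0$. The leading Peirce dimension for $\gamma=\rho_j$ is therefore at most $2$. By Proposition 3.1, we can take

$$d_j=2,\qquad M_j=\|A_j\|,\qquad L_j=\frac{9\|A_j\|}{2\rho}.$$

Theorem 4.1 then applies with $W=\sqrt2\,M$ and $\Lambda=9M/\rho$. ■

We do not claim that the bounds of Corollary 6.2 are sharp. Our lower bounds concern deterministic methods only. The center in Algorithm 2.1 is defined by Gaussian integrals over a polyhedron. It requires no oracle call, but we have not estimated its arithmetic cost.
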